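# Worst-Case Selective Sampling with Few Labels and Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling algorithms for linear classification come in two kinds. Some are analyzed on arbitrary sequences, but have no label bound that can be stated before the run. Others provably use few labels, but need an exact model of the label noise and a $d\times d$ matrix. We show that both the model and the matrix can be dropped.

For fixed accuracy and comparator norm, our first algorithm keeps $O(\log^2 m)$ vectors and asks for $O(d\log^2 m)$ labels in $m$ rounds. On every sequence, its expected number of mistakes is at most $(1+\varepsilon)/2$ times the squared loss of the comparator, plus a dimension-free $O(\log m)$. With noisy labels, its regret degrades with the distance of their means from a linear function, again with no factor of $d$. In high dimension, its label bounds are optimal up to logarithms among algorithms with near-linear memory. Our second algorithm withstands an adaptive adversary. It attains the hinge-loss bound of the Perceptron up to an arbitrarily small multiple of the squared loss, with $d\,\mathrm{polylog}(m)$ labels and memory.

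## 1 Introduction

A classifier that runs on a stream usually sees far more inputs than anyone can afford to label. A selective sampler predicts the label of each input and decides on the spot whether to buy it. We would like such an algorithm to be accurate whatever produces the data, to keep to a small label budget, and to be cheap enough to run with millions of features.

Crammer [11] aimed at these goals with the DAGGER algorithms. He observed that a small margin may reflect either noise or a lack of data. To separate the two he used the confidence
$$r_i=x_i^\top A_{i-1}^{-1}x_i ,$$
where $A_{i-1}$ is the identity plus the outer products of the inputs used in earlier updates. His mistake bounds hold for arbitrary sequences, but two gaps remain. As in [9], the query bound is the expected sum of the algorithm's own query probabilities, so it promises nothing in advance. Also, his experiments, with up to sixteen million features, had to diagonalize $A_i$, which the analysis does not cover.

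Label bounds that can be stated in advance are known when the mean of each label is exactly linear in the input [8, 14, 24]. The algorithms that achieve them keep the full matrix.

We close both gaps at once, with two algorithms. NEST replaces $r_i$ by the response of a few random vectors trained by gradient steps. It arranges its predictors in nested levels, so that the error caused by a wrong model passes from level to level almost without growing. One theorem then covers adversarial labels, linear noise and everything in between. AUDIT lets the adversary react to its predictions and queries. Like DAGGER, it queries when either the margin or the confidence is low, and it is compared with the hinge loss. We complement these results with a lower bound showing that NEST uses essentially as few labels as its memory allows.

## 2 Problem Setting

There are $m\ge2$ rounds. In round $i$ the algorithm receives $x_i\in\mathbb R^d$ with $\|x_i\|\le1$, predicts $\hat y_i\in\{\pm1\}$, and may then query $y_i\in\{\pm1\}$. We write $Q$ for the number of queries and $M$ for the number of mistakes over all rounds, queried or not. Comparators are vectors $v$ with $\|v\|\le U$, where $U\ge1$. Throughout,
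$$J=\lceil\log_2 m\rceil,\qquad \lambda=5\ln(2m),\qquad (a)_+=\max\{a,0\},\qquad \operatorname{sign}(0)=1.$$

An **oblivious adversary** fixes the inputs and arbitrary means $\Delta_i\in[-1,1]$ in advance. The labels are independent, with $\mathbb E y_i=\Delta_i$. The regret is
$$R=\sum_i|\Delta_i|\,[\![\hat y_i\Delta_i<0]\!],$$
so $\mathbb E R$ is the expected number of mistakes in excess of the Bayes predictions $\operatorname{sign}(\Delta_i)$. We put
$$L_2(v)=\sum_i(\Delta_i-v\cdot x_i)^2,\qquad m_\gamma=|\{i:|\Delta_i|<\gamma\}| .$$
The worst-case model of [9, 11] is the case of *deterministic labels*, $\Delta_i=y_i$. There $R=M$ and $L_2$ is the squared loss. The linear noise model of [8, 24] is the case $L_2(v)=0$.

An **adaptive adversary** chooses $(x_i,y_i)$ after seeing all earlier predictions and queries. Here we set $\Delta_i=y_i$ in $L_2$, and we also use the hinge loss
$$L_h(v)=\sum_i(1-y_i\,v\cdot x_i)_+ .$$

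## 3 Algorithms

Both algorithms are built from *units*. A unit holds a weight vector $w$, initially zero, and $k$ randomly initialized vectors $z_1,\dots,z_k$ called *probes*. Training the unit on $(x,y)$ with step $\eta\in(0,1)$ means
$$w\leftarrow w+\eta\,(y-w\cdot x)\,x,\qquad z_a\leftarrow z_a-\eta\,(z_a\cdot x)\,x\quad(a=1,\dots,k).\tag{1}$$
Its uncertainty at $x$ is
$$\hat r(x)=\frac1k\sum_{a=1}^k(z_a\cdot x)^2.\tag{2}$$

Let $P$ be the product of the matrices $I-\eta xx^\top$ applied so far. If the labels were exactly $v\cdot x$, the error of the unit at a new input $x$ would be $-x\cdot Pv$. The probes are multiplied by the same $P$, so $\hat r(x)$ estimates $\|P^\top x\|^2$, which controls this error.

Two difficulties remain. The probes say nothing about labels that violate the linear model. Also, the estimate is no longer unbiased once the probes influence the choice of their own training inputs.

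### 3.1 NEST

NEST has units at levels $0,\dots,J$. An input is answered by the first level that is confident about it. Its query probability doubles with each level that it passes.

**Algorithm 1 (NEST).** Parameters: $\eta\in(0,1)$ and $\theta\in(0,1]$. Each level $j$ has a weight vector $w_j$ and $k=\lceil24\lambda\rceil$ independent probes, uniform in $\{\pm1\}^d$. In round $i$:

1. Let $D_i$ be the least $j<J$ with $\hat r_j(x_i)\le\theta^2/4$, or $D_i=J$ if there is none.
2. Output $\hat p_i$, the value $w_{D_i}\cdot x_i$ clipped to $[-1,1]$.
3. Draw $t_i\in\{0,\dots,J\}$ with $\Pr(t_i\le j)=2^{j-J}$.
4. If $t_i\le D_i$, query $y_i$ and train all of the levels $t_i,\dots,J$ on $(x_i,y_i)$.

The training set of level $j$ depends only on the probes of lower levels, which removes the second difficulty.

The nesting in step 4 removes the first. Level $j$ sees everything that level $j-1$ sees, plus a uniform sample of the inputs that level $j-1$ passes on. On those inputs it therefore competes with level $j-1$, and these comparisons telescope.

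### 3.2 AUDIT

The predictions of NEST reveal which level answered, and an adaptive adversary could use this to learn about the probes. AUDIT instead predicts with a single Perceptron. Its units act as auditors that sample the stream at different rates. An auditor supplies a proxy label for each round it samples, and buys the true label only when it is unsure. Auditors that sample rarely are costly to corrupt, and they can dismiss those that sample more often.

For $0<\varepsilon\le1/160$, let
$$K=\Big\lceil \frac{U^2\lambda}{\varepsilon^2}\Big\rceil,\quad H=\frac K\varepsilon,\quad \eta=\frac1{256H},\quad \tau=\frac1{144U},\quad V=\frac{4\lambda^2}{\eta\tau^2},\quad k=\lceil12V\lambda\rceil ,$$
and let $\sigma(s)=1/(1+e^{-s})$.

**Algorithm 2 (AUDIT).** Auditors $j=0,\dots,J$ are units with independent standard Gaussian probes and counters $\mathrm{err}_j=\mathrm{low}_j=0$. Set $w=0$ and $\ell=0$. Auditor $j$ is *live* while $j\ge\ell$. In round $i$:

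1. Predict $\hat y_i=\operatorname{sign}(w\cdot x_i)$.
2. Each live auditor $j$ independently audits the round with probability $2^{-j}$, as follows.
   - Its *gate* opens with probability $\sigma\big(\lambda(\sqrt{\hat r_j(x_i)}/\tau-2)\big)$.
   - If the gate opens, query $y_i$, set $\tilde y=y_i$, and train unit $j$.
   - If it stays closed and $|w_j\cdot x_i|<5/8$, query $y_i$, set $\tilde y=y_i$, and increment $\mathrm{low}_j$.
   - In the remaining case set $\tilde y=\operatorname{sign}(w_j\cdot x_i)$.
   - If $\tilde y\ne\hat y_i$, increment $\mathrm{err}_j$. If in addition $j=\ell$, set $w\leftarrow w+\tilde yx_i$.
3. If some live $j<J$ has $\mathrm{err}_j\ge K$ or $\mathrm{low}_j>16H$, take the largest such $j$ and set $\ell\leftarrow j+1$ and $w\leftarrow0$.

## 4 Analysis

We start with NEST. Think of $\hat p_i\pm b$ as a confidence interval for $\Delta_i$. The theorem says that the total squared amount by which these intervals miss is essentially at most the error of the best linear model.

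**Theorem 1.** *Run NEST against any oblivious adversary. Let $b=\theta U+\sqrt{2\eta\lambda}$, or $b=\theta U$ if the labels are deterministic. Then for all $v$ with $\|v\|\le U$,*
$$\Big(\mathbb E\sum_{i=1}^m\big(|\hat p_i-\Delta_i|-b\big)_+^2\Big)^{1/2}\le\sqrt{\frac{L_2(v)}{(1-\eta)^{J+1}}}+\frac U{\sqrt\eta}+1 .\tag{3}$$
*The term $U/\sqrt\eta$ may be omitted if the sum is restricted to unqueried rounds. Moreover,*
$$\mathbb E Q\le1+\frac{8Jd}{\eta\theta^2}.\tag{4}$$
*NEST stores $O(d\log^2m)$ numbers and performs $O(\log^2 m)$ operations per nonzero input coordinate.*

The proof is in App. A.2. The next two results follow by tuning $\eta$ and $\theta$ (App. A.3). Neither tuning uses $L_2(v)$.

**Corollary 1 (arbitrary sequences).** *Let the labels be deterministic and let $0<\varepsilon\le1$. Take $\theta=\varepsilon/(16U)$ and $\eta=\varepsilon/(8(J+1))$. Predict $\hat y_i=\operatorname{sign}(\hat p_i+\omega_i)$, with $\omega_i$ uniform on $[-\frac12,\frac12]$. Then for all $\|v\|\le U$,*
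$$\mathbb E M\le\frac{1+\varepsilon}2L_2(v)+O\Big(\frac{U^2\log m}{\varepsilon^2}\Big),\qquad \mathbb E Q=O\Big(\frac{dU^2\log^2m}{\varepsilon^3}\Big).$$

**Corollary 2 (arbitrary noise).** *Let $0<\gamma\le1$. Take $\theta=\gamma/(4U)$ and $\eta=\gamma^2/(32\lambda)$, and predict $\hat y_i=\operatorname{sign}(\hat p_i)$. Then for all $\|v\|\le U$,*
$$\mathbb E R\le\gamma m_\gamma+\frac{9L_2(v)}\gamma+O\Big(\frac{U^2\log m}{\gamma^3}\Big),\qquad \mathbb E Q=O\Big(\frac{dU^2\log^2m}{\gamma^4}\Big).$$

**Remark 1.** The dependence on $L_2$ is the best possible, even for an algorithm that sees every label. Take $\Delta_i=\pm\gamma$ with independent random signs. Every algorithm then has expected regret $m\gamma/2=L_2(0)/(2\gamma)$. For $\gamma=1$ this shows that the constant $1/2$ in Corollary 1 is optimal.

**Remark 2.** NEST can be run with $O(\log(dm/\theta))$ bits per number. The linear part of (1) is non-expansive, so rounding errors at most add up. At this precision they change each $w_j\cdot x_i$ and $\sqrt{\hat r_j(x_i)}$ by at most $\theta/(10m)$. The proof leaves room for this: the bound (4) is multiplied by at most 4, and the right side of (3) grows by at most 1.

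We turn to AUDIT.

**Theorem 2.** *Run AUDIT against any adaptive adversary. For each $v$ with $\|v\|\le U$, with probability at least $1-1/m$,*
$$M\le L_h(v)+264\,\varepsilon\,L_2(v)+\frac{40\,U^2\lambda}{\varepsilon}.$$
*Moreover $\mathbb E Q=O(dU^4\varepsilon^{-3}\log^2m)$, and AUDIT stores $O(dU^4\varepsilon^{-3}\log^5m)$ numbers.*

The proof is in App. A.4. It remains valid if the adversary also sees all weight vectors and counters.

**Remark 3.** The term in $L_2$ cannot be removed, by a standard example in the spirit of [13]. Take $N\le e^{cd}$ unit vectors $s_t$, orthogonal to a unit vector $e_0$, with pairwise inner products at most $1/2$. Show each $(e_0+s_t)/2$ for $m/N$ rounds. If all labels are positive, $v=2e_0$ has zero hinge loss. If only run $t$ is negative, so does $v=6e_0-8s_t$. In both cases $\|v\|\le10$ and $L_2(v)\le36m$.

An algorithm with $\mathbb EQ\le N/10$ leaves a random run unqueried with probability at least $0.9$. It therefore makes $\Omega(m/N)$ expected mistakes on one of these sequences.

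## 5 Optimality of the Label Bounds

With a full matrix and an exact noise model, $\tilde O(d/\gamma^2)$ labels suffice for bounded $U$ [8]. Corollary 2 uses $\tilde O(d/\gamma^4)$. The next theorem shows that the difference is forced by the memory restriction alone, so robustness costs only logarithmic factors.

An *$S$-bit algorithm* keeps $S$ bits between rounds. Within a round it may use the round number, fresh coins and unlimited computation. Call an oblivious adversary *$(U,\gamma)$-linear* if $|\Delta_i|=\gamma$ for all $i$ and $L_2(v)=0$ for some $\|v\|\le U$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1$, $8\le U\le\gamma\sqrt d$, $S\ge d$ and $m\ge dU^2/\gamma^2$. Suppose an $S$-bit algorithm has $\mathbb ER\le\gamma^3m/(20dU^2)$ against every $(U,\gamma)$-linear adversary. Then against one of them*
$$\mathbb EQ\ge c\,\frac dS\cdot\frac{dU^2}{\gamma^4}.$$

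The proof is in App. A.5. NEST meets the regret condition once $m$ exceeds a polynomial in $d$. For $S=d\,\mathrm{polylog}(dm)$ the bound matches Corollary 2 up to logarithms. With $\gamma=1$ it also matches Corollary 1 for constant $\varepsilon$. Table 1 summarizes the comparison with earlier algorithms.

**Table 1.** Dependence on $d$ and $m$, with the other parameters fixed.

| Algorithm | Labels allowed | Queries, bounded in advance | Memory |
|---|---|---|---|
| Selective Perceptron [9] | arbitrary | no such bound | $d$ |
| DAGGER [11] | arbitrary | no such bound | $d^2$ |
| Parametric BBQ [8] | exactly linear means | $d\,\mathrm{polylog}\,m$ | $d^2$ |
| NEST | arbitrary means | $d\log^2m$ | $d\log^2m$ |
| AUDIT | arbitrary, adaptive | $d\log^2m$ | $d\log^5m$ |

## 6 Related Work

Margin-based sampling for arbitrary sequences was analyzed by Cesa-Bianchi, Gentile and Zaniboni [9], and Crammer [11] added the confidence term. Chen et al. [10] point out that query bounds of this type depend on the run. Uniform sampling [7] does keep to a budget, but with $Q$ labels its guarantee has an additive term of order $m/Q$, even when the comparator is perfect.

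Bounds in terms of problem parameters were proved under a well-specified model [8, 10, 14, 24, 26], a setting close to KWIK learning [22]. Chen, Li and Sun [5] allow arbitrary responses, but they maintain a near-optimal fit to past data rather than bound prediction loss, and they use quadratic memory. Agnostic KWIK learning [27] asks for pointwise accuracy under a misspecified model. With polynomially many labels, pointwise guarantees must amplify the misspecification by nearly $\sqrt d$ [15, 21]. Theorem 1 avoids this by bounding the total squared miss.

Update (1) is the Widrow–Hoff rule, and our one-step inequality comes from its worst-case analysis [6]. Randomly initialized models are a familiar measure of novelty [4, 25]. The closest such work is that of Ash et al. [1], whose theory assumes exact least-squares solutions while their experiments use gradient steps. Using levels to secure independence is an idea of Auer [2]. Sampling at geometric rates to resist corruption is due to Lykouris, Mirrokni and Paes Leme [23].

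Linear sketches are vulnerable to adaptive inputs [17]. Our analysis of the gate uses max-information [16], in the spirit of privacy-based robust streaming [18] and of charging only for positive answers [19]. Theorem 3 uses the standard information argument for one-way indexing [20]. Memory lower bounds for other linear problems appear in [3, 12].

## 7 Conclusion

Selective sampling with polylogarithmically many labels needs neither a noise model nor a confidence matrix. NEST achieves this with optimal dependence on the comparator's loss and a nearly optimal label count for its memory. AUDIT achieves it against adaptive adversaries and for the hinge loss.

Several things are left open. Both algorithms take $m$, $U$ and an accuracy as parameters. The exponents in Theorem 2 are probably not optimal, and its probability statement is for each comparator separately. Theorem 3 covers only $U/\gamma\le\sqrt d$. We have not evaluated the algorithms empirically.

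## A Proofs

### A.1 A single unit

**Lemma 1.** *Let $x_1,\dots,x_n$ be any training inputs of norm at most 1. Put $B_s=I-\eta x_sx_s^\top$, $P_s=B_s\cdots B_1$ and $P_0=I$.*

*(a) For every $z$ we have $\eta\sum_s(x_s\cdot P_{s-1}z)^2\le\|z\|^2$. Hence $\eta\sum_s\|P_{s-1}^\top x_s\|^2\le d$.*

*(b) Training from zero on real targets $c_s$ gives a weight vector $f(c)$ that is linear in $c$. The targets $c_s=v\cdot x_s$ give $v-P_nv$. For $\|x\|\le1$ we have $f(c)\cdot x=\sum_s\beta_sc_s$, where $\beta$ depends only on the inputs and $\sum_s\beta_s^2\le\eta$.*

*Proof.* We have $B_s^2\preceq I-\eta x_sx_s^\top$, that is, $\|B_sz\|^2\le\|z\|^2-\eta(x_s\cdot z)^2$. Telescoping gives the first part of (a), and summing over an orthonormal basis gives the second.

For (b), the update is $f\leftarrow B_sf+\eta c_sx_s$. For the targets $v\cdot x_s$ it multiplies $f-v$ by $B_s$. In general $f=\sum_sc_s\phi_s$ for vectors $\phi_s$ determined by the inputs. The matrix $\Gamma=\sum_s\phi_s\phi_s^\top$ evolves as $\Gamma\leftarrow B_s\Gamma B_s+\eta^2x_sx_s^\top$, so $\Gamma\preceq\eta I$ by induction. Finally $\sum_s\beta_s^2=x^\top\Gamma x$. ∎

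### A.2 Proof of Theorem 1

Quantities indexed by $i$ are taken before the update of round $i$. Let $\pi_j=\Pr(t_i=j)$, so $\pi_0\le1/m$ and $\pi_{j+1}\le2\pi_j$. Let $P_{i,j}$ be the product matrix of level $j$, and let $a_{i,j}=P_{i,j}^\top x_i$.

Call $i$ an *own round* of level $j$ if $t_i=j\le D_i$. Since $t_i$ is drawn afresh, any $X_i$ determined before that draw satisfies
$$\mathbb E\sum_{i\text{ own for }j}X_i=\pi_j\,\mathbb E\sum_{i:D_i\ge j}X_i.\tag{5}$$

**Step 1: the probes.** Level $j$ trains in round $i$ exactly when $t_i\le\min\{j,D_i\}$. The value $\min\{j+1,D_i\}$ is determined by $\min\{j,D_i\}$ and $\hat r_j(x_i)$. By induction on $j$, the whole sequence $(\min\{j,D_i\})_i$ is therefore a function of the draws $t$ and the initial probes of the levels below $j$. In particular, no training set depends on the labels.

Condition on these variables. Then $a_{i,j}$ and the event $D_i\ge j$ are fixed, and $\hat r_j(x_i)$ is an average of $k$ independent copies of $X=(a_{i,j}\cdot z)^2$, with $z$ uniform in $\{\pm1\}^d$. Here $\mathbb EX=\|a_{i,j}\|^2$ and $\mathbb EX^2\le3\|a_{i,j}\|^4$.

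An average of $k$ independent copies of a nonnegative $X$ is at most half its mean with probability at most $\exp(-k(\mathbb EX)^2/(8\,\mathbb EX^2))$. This is the Chernoff bound obtained from $e^{-s}\le1-s+s^2/2$. Hence
$$\Pr\big(\|a_{i,j}\|>\theta,\ \hat r_j(x_i)\le\theta^2/2\big)\le e^{-k/24}\le e^{-\lambda}.\tag{6}$$

**Step 2: the queries.** For $j<J$, Markov's inequality under the same conditioning, followed by (5) and Lemma 1(a), gives
$$\sum_i\Pr(D_i\ge j+1)\le\frac4{\theta^2}\,\mathbb E\sum_{i:D_i\ge j}\|a_{i,j}\|^2\le\frac{4d}{\theta^2\eta\,\pi_j}.$$
Since $\mathbb EQ=\sum_{j=0}^J\pi_j\sum_i\Pr(D_i\ge j)$, this proves (4).

**Step 3: the model error.** Write $y_i=v\cdot x_i+c_i+\nu_i$, where $c_i=\Delta_i-v\cdot x_i$ and $\nu_i=y_i-\Delta_i$. By Lemma 1(b),
$$w_j=v-P_{i,j}v+f_j+n_j,$$
where $f_j$ and $n_j$ result from training level $j$ on the targets $c$ and $\nu$. Set $f_{-1}=0$ and $\kappa_{i,j}=c_i-f_j\cdot x_i$. Then
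$$w_j\cdot x_i-\Delta_i=-a_{i,j}\cdot v-\kappa_{i,j}+n_j\cdot x_i.\tag{7}$$

Fix $j\ge0$ and follow $g=f_j-f_{j-1}$, which starts at zero. When level $j-1$ trains, so does level $j$. Then $g$ is multiplied by $I-\eta x_ix_i^\top$, and its norm does not grow.

The only other rounds that change $g$ are the own rounds of level $j$. In these, $g\leftarrow g+\eta\kappa_{i,j}x_i$, while $g\cdot x_i=\kappa_{i,j-1}-\kappa_{i,j}$. So $\|g\|^2$ grows by at most
$$2\eta\kappa_{i,j}(\kappa_{i,j-1}-\kappa_{i,j})+\eta^2\kappa_{i,j}^2\le\eta\big(\kappa_{i,j-1}^2-(1-\eta)\kappa_{i,j}^2\big).$$
The final value of $\|g\|^2$ is nonnegative. Summing over own rounds and using (5), we get
$$(1-\eta)\,\mathbb E\sum_{i:D_i\ge j}\kappa_{i,j}^2\le\mathbb E\sum_{i:D_i\ge j}\kappa_{i,j-1}^2 .$$

Let $\Phi_j=\mathbb E\sum_i\kappa^2_{i,\min\{j,D_i\}}$. Rounds with $D_i<j$ contribute equally to $\Phi_j$ and $\Phi_{j-1}$, so $\Phi_j\le\Phi_{j-1}/(1-\eta)$. As $\Phi_{-1}=L_2(v)$,
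$$\mathbb E\sum_i\kappa_{i,D_i}^2\le(1-\eta)^{-(J+1)}L_2(v).\tag{8}$$

**Step 4: conclusion.** Given all draws and probes, $n_{D_i}\cdot x_i=\sum_s\beta_s\nu_s$ with fixed coefficients and $\sum_s\beta_s^2\le\eta$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{2\eta\lambda}$ with probability at most $2e^{-\lambda}$. For deterministic labels it is zero.

Let $F_i$ be the union of this event and the events in (6) for $j<J$. Then $4\sum_i\Pr(F_i)\le4m(J+2)e^{-\lambda}\le1$. Outside $F_i$, if $D_i<J$ then $|a_{i,D_i}\cdot v|\le\theta U$. Clipping does not increase the distance to $\Delta_i$ and leaves it at most 2. So (7) gives
$$\big(|\hat p_i-\Delta_i|-b\big)_+\le|\kappa_{i,D_i}|+|a_{i,J}\cdot v|\,[\![D_i=J]\!]+2[\![F_i]\!].$$

Every round with $D_i=J$ is queried and trains level $J$. The middle term therefore vanishes on unqueried rounds, and its squares sum to at most $U^2/\eta$ by Lemma 1(a). Minkowski's inequality and (8) now give (3). The costs are those of maintaining $(J+1)(k+1)$ vectors. ∎

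### A.3 Proofs of the corollaries

Let $X_i=(|\hat p_i-\Delta_i|-b)_+$. Both query bounds are (4).

*Corollary 1.* Here $b=\varepsilon/16$. Let $r=|\hat p_i-y_i|=1-y_i\hat p_i$. The probability of a mistake is at most $(r-\frac12)_+$. This is zero for $r<\frac12$, and at most $r^2/2$ otherwise. For $r\ge\frac12$ we have $X_i\ge(1-\varepsilon/8)r$. Hence
$$\mathbb EM\le\frac{\mathbb E\sum_iX_i^2}{2(1-\varepsilon/8)^2}.$$
Now apply (3), using $(1-\eta)^{J+1}\ge1-\varepsilon/8$ and $(A+B)^2\le A^2/(1-\varepsilon/8)+8B^2/\varepsilon$. The coefficient of $L_2(v)$ is at most $\frac12(1-\varepsilon/8)^{-4}\le\frac{1+\varepsilon}2$.

*Corollary 2.* Here $b=\gamma/2$ and $(1-\eta)^{J+1}\ge31/32$. Rounds with $|\Delta_i|<\gamma$ contribute at most $\gamma m_\gamma$ to $R$. If $|\Delta_i|\ge\gamma$ and $\hat y_i\Delta_i<0$, then $X_i\ge|\Delta_i|/2$, so $|\Delta_i|\le4X_i^2/\gamma$. Apply (3) with $(A+B)^2\le2A^2+2B^2$. ∎

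### A.4 Proof of Theorem 2

For the analysis, toss the gate of every live auditor in every round, just before the audit coins. The outcome is used only if the auditor audits, so the law of the run is unchanged. This defines a proxy label $\tilde y_{i,j}$ for every round $i$ and every live $j$. Fix $v$ with $\|v\|\le U$.

**Lemma 2.** *Fix an auditor, and let $P_i$ be its product matrix before round $i$. With probability at least $1-(m+3)e^{-\lambda}$, we have $|x_i\cdot P_iv|\le1/16$ in every round in which its gate is closed.*

*Proof.* Assume $v\ne0$. Let $u=v/\|v\|$ and $\alpha_i=x_i\cdot P_iu$. Let $Z$ be the $k\times d$ matrix of initial probes. The vector $h=Zu$ is standard Gaussian and independent of $Z'=Z(I-uu^\top)$. With $b_i=Z'P_i^\top x_i$,
$$\sqrt{\hat r(x_i)}=\|b_i+\alpha_ih\|/\sqrt k .$$
Let $\mathcal B$ be the event that some round has $|\alpha_i|>9\tau$ and $\sqrt{\hat r(x_i)}\le3\tau$. When $\sqrt{\hat r(x_i)}>3\tau$, the gate stays closed with probability at most $e^{-\lambda}$. Since $9\tau U=1/16$, it suffices to show $\Pr(\mathcal B)\le3e^{-\lambda}$.

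Condition on all randomness except $h$ and this auditor's gate coins. The run, including every $\alpha_i$ and $b_i$, is then a causal function of this auditor's gate outcomes in the rounds it audits. Call an audited round *open* if the gate opens, and let $q_i$ be the probability of this given $h$ and the past.

Put $\delta_i=2\lambda|\alpha_i|/\tau$. Call an audited round *light* if $\delta_i\le1/2$, and *heavy* otherwise. The unit trains exactly on the open rounds, so Lemma 1(a) gives, for every sequence of outcomes,
$$\sum_{i\text{ open}}\delta_i^2\le V.\tag{9}$$

*A reference law.* Define a second law in which $h$ is still standard Gaussian, but an audited round is open with probability
$$\bar q_i=\begin{cases}\sigma\big(\lambda(\|b_i\|/(\tau\sqrt k)-2)\big)&\text{if it is light},\\ 1/(m+1)&\text{if it is heavy}.\end{cases}$$
Under this law $h$ is independent of all the $(\alpha_i,b_i)$. The event $\mathcal B$ places $h$ in one of at most $m$ balls of radius $\sqrt k/3$. Such a ball has volume at most $(2\pi e/9)^{k/2}$, and so Gaussian measure at most $(e/9)^{k/2}\le e^{-k/2}$. The reference probability of $\mathcal B$ is therefore at most $me^{-k/2}$.

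Let $\Lambda=\Lambda_{\rm heavy}\Lambda_{\rm light}$ be the likelihood ratio of the true law to the reference law, split by type of round.

*Heavy rounds.* By (9), at most $4V$ of them are open, and each contributes a factor of at most $m+1$. Each of the others contributes at most $1+1/m$. So $\Lambda_{\rm heavy}\le e(m+1)^{4V}$.

*Light rounds.* Fix $h$ with $\|h\|\le2\sqrt k$, which fails with probability at most $e^{-k/2}$. The logits of $q=q_i$ and $\bar q=\bar q_i$ then differ by some $s$ with $|s|\le\delta_i\le1/2$. Therefore
$$\frac{(q-\bar q)^2}{\bar q(1-\bar q)}=q(1-q)(2\cosh s-2)\le1.1\,q\delta_i^2,\qquad \frac q{\bar q}\ge0.6,\qquad 1-e^{-4\delta_i^2}\ge2.5\,\delta_i^2 .$$
It follows that
$$\frac{q^2}{\bar q}e^{-4\delta_i^2}+\frac{(1-q)^2}{1-\bar q}=1+\frac{(q-\bar q)^2}{\bar q(1-\bar q)}-\frac{q^2}{\bar q}\big(1-e^{-4\delta_i^2}\big)\le1 .$$
Thus $\Lambda_{\rm light}\exp(-4\sum_{i\text{ light, open}}\delta_i^2)$ is a supermartingale under the true law. By (9) and Markov's inequality, $\Lambda_{\rm light}\le e^{4V+\lambda}$ except with probability $e^{-\lambda}$.

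Outside these two exceptional events, $\ln\Lambda\le1+\lambda+4V(1+\ln(m+1))\le4V\lambda$. Hence
$$\Pr(\mathcal B)\le e^{-k/2}+e^{-\lambda}+me^{4V\lambda-k/2}\le3e^{-\lambda}.\qquad∎$$

**Step 1: concentration.** Let $\chi_i$ be the audit coin of auditor $j$, with mean $q=2^{-j}$. Let $a_i$ be determined before this coin, with $|a_i|\le A$, and let $0<t\le1$. Then with probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_i(\chi_i-q)a_i\Big|\le tq\sum_i|a_i|+\frac{A\lambda}t .\tag{10}$$
Indeed, $e^s\le1+s+s^2$ for $|s|\le1$, so $\exp\big(\pm\frac tA\sum(\chi_i-q)a_i-\frac{t^2}{A^2}q\sum a_i^2\big)$ is a supermartingale.

Write $L=L_2(v)$, and let $\ell_i$ be the value of $\ell$ at the start of round $i$. Define:

- $S_j$, the squared loss of $v$ on the rounds audited by $j$;
- $N_j$, the number of rounds in which $j$ is live and $\tilde y_{i,j}\ne\hat y_i$;
- $\mathcal A_j$, the set of those rounds that also have $\ell_i=j$.

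For each $j$, apply (10) to three sequences, each set to zero when $j$ is not live:

- $(y_i-v\cdot x_i)^2$, with $A=4U^2$ and $t=1$;
- $[\![\tilde y_{i,j}\ne\hat y_i]\!]$, with $A=1$ and $t=\frac12$;
- $[\![i\in\mathcal A_j]\!]\,\tilde y_{i,j}\,v\cdot x_i$, with $A=U$ and $t=\varepsilon/U$.

These bounds and Lemma 2 hold for all $j$ except with probability $(J+1)(m+9)e^{-\lambda}\le1/m$. We assume from now on that they hold, and we use $U^2\lambda\le\varepsilon^2K$ freely.

With counters at their final values, the first two bounds read
$$S_j\le2^{1-j}L+4U^2\lambda,\qquad \tfrac12\,2^{-j}N_j-2\lambda\le\mathrm{err}_j\le\tfrac32\,2^{-j}N_j+2\lambda.\tag{11}$$
Since $2^J\ge m$, they give $S_J\le H$ and $\mathrm{err}_J\le K$. For $j<J$, step 3 of the algorithm ensures $\mathrm{err}_j\le K$. Hence $N_j\le3K2^j$ for all $j$.

While $\ell=j$, the Perceptron starts from zero and makes at most $K$ updates, each raising $\|w\|^2$ by at most 1. So the sum of $\tilde y_{i,j}\,v\cdot x_i$ over the audited rounds of $\mathcal A_j$ equals $w\cdot v\le U\sqrt K\le\varepsilon K$. The third bound then gives
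$$\sum_{i\in\mathcal A_j}\tilde y_{i,j}\,v\cdot x_i\le2^j(\varepsilon K+3\varepsilon K+\varepsilon K)=5\varepsilon K2^j.\tag{12}$$

**Step 2: clean auditors.** Call $j$ *clean* if $S_j\le H$, and *corrupt* otherwise. By (11), a corrupt $j$ has $2^jH\le4L$, that is,
$$2^jK\le4\varepsilon L.\tag{13}$$
Suppose that a clean auditor's gate is closed in round $i$. By Lemma 1(b), Cauchy–Schwarz and Lemma 2,
$$|w_j\cdot x_i-v\cdot x_i|\le\tfrac1{16}+\sqrt{\eta H}=\tfrac18 .$$
This has two consequences.

First, each increment of $\mathrm{low}_j$ has $|v\cdot x_i|<3/4$ and so adds at least $1/16$ to $S_j$. Hence $\mathrm{low}_j\le16H$.

Second, if $\tilde y_{i,j}\ne y_i$ then $\tilde y_{i,j}\,v\cdot x_i\ge1/2$. So for both $\varphi(s)=(1-s)_+$ and $\varphi(s)=(1-s)^2$,
$$\varphi(\tilde y_{i,j}\,v\cdot x_i)+[\![\tilde y_{i,j}\ne y_i]\!]\le\varphi(y_i\,v\cdot x_i).\tag{14}$$
In particular, $N_j\le M+L$ for every clean $j$.

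**Step 3: counting mistakes.** Let $j^*\le J$ be one more than the largest corrupt index, or $0$ if there is none. In round $i$, let $\tilde y_i$ be the proxy label of auditor $\max\{\ell_i,j^*\}$, which is live and clean. Then
$$M\le\sum_i[\![\hat y_i\ne\tilde y_i]\!]+\sum_i[\![\tilde y_i\ne y_i]\!].$$
Rounds with $\ell_i<j^*$ exist only if $j^*>0$. By (13), they contribute at most $N_{j^*}\le3K2^{j^*}\le24\varepsilon L$ to the first sum.

The remaining terms of the first sum come from $\mathcal A=\bigcup_{j\ge j^*}\mathcal A_j$. With $\ell$ at its final value, (12) gives
$$\sum_{i\in\mathcal A}\tilde y_i\,v\cdot x_i\le W,\qquad\text{where } W=10\varepsilon K2^\ell .$$
On $\mathcal A$, use $1\le s+(1-s)_+$ or $1\le2s+(1-s)^2$, with $s=\tilde y_i\,v\cdot x_i$. Together with (14), these give respectively
$$M\le L_h(v)+24\varepsilon L+W,\qquad M\le L+24\varepsilon L+2W.\tag{15}$$

It remains to bound $W$. If $\ell\ge1$, then auditor $j=\ell-1$ triggered step 3. If this auditor is corrupt, $K2^\ell\le8\varepsilon L$ by (13). If it is clean, the trigger must have been $\mathrm{err}_j\ge K$. Then (11) gives $2^{-j}N_j\ge K/2$, so $K2^\ell\le4(M+L)$.

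In all cases $K2^\ell\le K+4(M+L)$. The second bound in (15) gives $M+L\le3L+2W$, so
$$W\le10\varepsilon K+120\varepsilon L+80\varepsilon W.$$
As $\varepsilon\le1/160$, we get $W\le20\varepsilon K+240\varepsilon L$. The first bound in (15) and $K\le2U^2\lambda/\varepsilon^2$ now yield the mistake bound.

**Step 4: queries and memory.** Training a unit lowers $\frac1k\sum_a\|z_a\|^2$ by at least $\eta\,\hat r(x_i)$, and this quantity has initial expectation $d$. So each auditor has in expectation at most $d/(\eta\tau^2)$ open rounds with $\hat r(x_i)>\tau^2$. The expected number of its other open rounds is at most $me^{-\lambda}\le1$.

Each auditor $j<J$ makes at most $16H+1$ further queries, and auditor $J$ audits at most one round in expectation. Hence
$$\mathbb EQ\le(J+1)\Big(\frac d{\eta\tau^2}+16H+2\Big)=O(dU^4\varepsilon^{-3}\log^2m).$$
The memory is $O(Jkd)$, with $k=O(U^4\varepsilon^{-3}\lambda^4)$. ∎

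### A.5 Proof of Theorem 3

Let $e_0,\dots,e_{d-1}$ be the standard basis. We construct $N$ random pairs $s_t,\tilde s_t$ in the unit ball of $e_0^\perp$, where
$$c'\,\frac{d^2U^2}{S\gamma^2}\le N\le \frac{dU^2}{\gamma^2}$$
for an absolute constant $c'>0$.

The *null stream* shows $(e_0+s_t)/2$ in a run of $T=\lfloor m/N\rfloor$ rounds, for $t=1,\dots,N$. Any remaining rounds show $e_0/2$. All its means equal $\gamma$, so it is $(U,\gamma)$-linear with $v=2\gamma e_0$. Let $\mu_t$ be the algorithm's state before run $t$ of this stream. The pairs will have two properties.

**(i)** For each $t$, with probability at least $0.9$ there is a $z\perp e_0$ with $\|z\|\le U/(8\gamma)$, $z\cdot\tilde s_t=1$, and $z\cdot s_{t'}=0$ for all $t'\ne t$.

**(ii)** The total variation distances $\rho_t$ between $(\mu_t,s_t)$ and $(\mu_t,\tilde s_t)$ have average at most $0.1$.

**The construction.** Put
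$$n=\lfloor(d-1)/2\rfloor,\qquad h=\lceil960\,n\gamma^2/U^2\rceil,\qquad \kappa=\lceil200\,S/n\rceil .$$
The hypotheses give $\kappa h=O(S\gamma^2/U^2)$.

If $\kappa h>n$, then $d^2U^2/(S\gamma^2)=O(d)$. In that case $N=d-1$ and $s_t=\tilde s_t=z=e_t$ meet all the requirements.

Otherwise, form $\lfloor n/(\kappa h)\rfloor$ disjoint groups of coordinates in $\{1,\dots,n\}$, each made of $\kappa$ blocks of size $h$. Let $G$ be a uniform $n\times n$ sign matrix with columns $g_1,\dots,g_n$. There is one phase for each group $p$. At its start, a block $B_p$ of that group is chosen uniformly. The phase consists of the runs $t=(p,j)$, $j=1,\dots,n$, with
$$s_t=\frac1{\sqrt{2n}}\big(g_j^{(p)},\ \sqrt n\,e_j\big)\in\mathbb R^n\oplus\mathbb R^n .$$
Here $g_j^{(p)}$ is $g_j$ with zeros on the coordinates of group $p$ outside $B_p$. The vector $\tilde s_t$ is $s_t$ with the block $B_p$ negated. The number of runs, $N=n\lfloor n/(\kappa h)\rfloor$, lies in the required range.

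**Proof of (i).** Let $\xi\in\mathbb R^n$ equal $g_j$ on $B_p$ and zero elsewhere, and let $z_0=(\xi,-G^\top\xi/\sqrt n)$. The block $B_p$ is never zeroed, so $z_0$ is orthogonal to every $s_{t'}$. Also $z_0\cdot\tilde s_t=-2h/\sqrt{2n}$, and
$$\mathbb E\|z_0\|^2=h+\frac{h^2+(n-1)h}n\le3h .$$
By Markov's inequality, with probability at least $0.9$ the vector $z=-z_0\sqrt{2n}/(2h)$ has $\|z\|^2\le15n/h\le U^2/(64\gamma^2)$.

**Proof of (ii).** Fix a phase $p$. Let $\mu$ be the state at its start, and let $G'$ be the rows of $G$ outside group $p$. The submatrices $G_B$, for the blocks $B$ of this group, are independent of each other and of $G'$. So $\sum_BI(G_B;\mu,G')\le S$. Since $B_p$ is independent of $(G,\mu)$,
$$I(G_{B_p};\mu,G',B_p)\le S/\kappa\le n/200 .$$

Let $\xi_j\in\{\pm1\}^h$ be the $j$th column of $G_{B_p}$. The state $\mu_{(p,j)}$ is generated from $\mu,G',B_p,\xi_1,\dots,\xi_{j-1}$ and independent coins. By the chain rule, the numbers $I_j=I(\xi_j;\mu_{(p,j)},G',B_p)$ sum to at most $n/200$.

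Negating $\xi_j$ preserves the product of the two marginal laws. Pinsker's inequality therefore gives $\rho_{(p,j)}\le\sqrt{2I_j}$, and (ii) follows by concavity.

**Counting queries.** The $t$th *alternative stream* replaces $s_t$ by $\tilde s_t$ and has mean $-\gamma$ in run $t$. When (i) holds, it is $(U,\gamma)$-linear with $v=2\gamma e_0-4\gamma z$.

The assumed regret is at most $\gamma T/10$. So the expected fraction of predictions $-1$ in run $t$ is at most $0.1$ on the null stream, and at least $0.8$ on the alternative.

Pass from the alternative to the null in two moves. Replacing $(\mu_t,\tilde s_t)$ by $(\mu_t,s_t)$ changes this fraction by at most $\rho_t$. Changing the label mean in run $t$ from $-\gamma$ to $\gamma$ changes it by at most $2\gamma\sqrt{\mathbb EQ_t}$, where $Q_t$ counts the queries in run $t$ of the null stream. For $\gamma\le\frac12$ this follows from Pinsker's inequality, since each query contributes divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. For $\gamma>\frac12$ the change is at most $\Pr(Q_t\ge1)\le\sqrt{\mathbb EQ_t}$.

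Hence $0.7\le\rho_t+2\gamma\sqrt{\mathbb EQ_t}$. Averaging over $t$ and using (ii) gives $\mathbb EQ\ge0.09\,N/\gamma^2$ on the random null stream, and therefore on some fixed realization of it. ∎
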